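# Near-Optimal Budget Allocation for the Entire Performance Plot of Descent Algorithms in Simulation Optimization

Claude

*Autonomous unpublished manuscript*

We determine, up to logarithmic factors, the worst-case number of independent simulation replications needed to estimate the performance of a simulation-optimization algorithm at all of its budgets $t$ at once. We assume reusable sample paths, noise of bounded variance, descent in conditional expectation up to a summable allowance, and a bound on the root mean squared optimality gap. Suppose the gap and the remaining allowance are $O(t^{-1/2})$. The optimal convergence rates in the total effort $T$ are then $T^{-3/8}$ for the mean, $T^{-2/7}$ for the distribution function in integrated error and, under a shape condition, $T^{-1/3}$ for a quantile. No design that divides its effort among the budgets in advance can guarantee a rate better than $T^{-1/4}$.

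General Terms: Simulation, Optimization, Performance

## 1. INTRODUCTION

A simulation-optimization algorithm tries to minimize $g(x):=EG(x)$ using independent replications of $G(x)$. After $t$ replications it recommends a solution $X(t)$, whose true quality is
$$V(t):=g(X(t)).$$
Guo and Henderson [n.d.] proposed judging an algorithm by the mean, distribution function and quantiles of $V(t)$. They asked how a total effort $T$ should be divided between runs of the algorithm and *post-replications*, which are further replications at the recommended solutions. On a continuous feasible region their estimators converge at rate $T^{-1/2}$ for the mean and $T^{-1/3}$ for the other two measures, for any fixed finite list of budgets. They observe that a performance plot really calls for every $t$, but they take the list as given.

In this paper we treat every $t$ and let the experiment decide which budgets to examine. We keep their criterion, the largest mean squared error (MSE) over the budgets. To link the budgets we use what convergence proofs usually supply: a descent inequality of the type of Robbins and Siegmund [1971], and a bound on the optimality gap.

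Descent makes the mean essentially monotone, but not the other measures. Even for a martingale, a quantile can rise and fall many times, and it can do so between two budgets at which the distributions nearly agree. Reused sample paths overcome this difficulty. We show that the drops of individual runs between two budgets control the distribution at every budget in between. We also show that these drops can be large on only a limited number of disjoint intervals.

Much is known about a single budget. The rate $T^{-1/3}$ for nested simulation goes back to Lee [1998]; see also Gordy and Juneja [2010]. Broadie et al. [2011] improved it by sampling more heavily near the threshold. Giles and Haji-Ali [2019] combined that idea with the multilevel method of Giles [2008] and reached $T^{-1/2}\log T$ for a probability. Giles et al. [2015] gave multilevel estimators of a whole distribution function. Wang et al. [2022] and Nguyen [2026] study lower bounds for functionals of one distribution. Eckman et al. [2023] developed progress curves and related diagnostics, with convergence theory for their two-level estimators. We know of no earlier result on the optimal cost of an entire plot.

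Several of our tools are borrowed. The single-budget estimators adapt the multilevel constructions just cited. Bisection of a monotone function, which suffices for the mean, is classical; see Novak [1992] and Karp and Kleinberg [2007]. Lemma 5.2 is modeled on the way Tanaka's formula bounds local time, and the lower bounds use Assouad's method [Tsybakov 2009].

The contributions are the following.

— Under the conditions of Section 2, we give a formula for the worst-case cost of each of the three plots, sharp up to logarithmic factors, on finite and infinite horizons.

— We construct tests that certify a whole interval of budgets from post-replications at its two ends. For a quantile, the test costs about as much as one estimate.

— We prove lower bounds for all sequential experiments, including those that know the algorithm and may restart it or replay outputs to it.

— For power-law bounds, we attain the same rates without knowing the exponent, the constant or the noise variance.

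Section 2 gives the framework and the main theorem. Sections 3, 4 and 5 treat the mean, the distribution function and quantiles, first at one budget and then at many. Section 6 contains the lower bounds and Section 7 a summary. Complete proofs are in the appendix.

## 2. FRAMEWORK

### 2.1. Conditions

The feasible region is arbitrary, and $g^*:=\inf g$. Sample paths are reusable: one run of $t$ replications reveals $X(1),\dots,X(t)$. The plot covers the integers $1\le t\le H$, where $H\le\infty$. Only replications are charged for. Write $\mu(t):=EV(t)$, $F_t(r):=P(V(t)\le r)$ and $q(t):=\inf\{r:F_t(r)\ge p\}$ for a fixed $p\in(0,1)$.

Let $d:\{1,2,\dots\}\to(0,1]$ be nonincreasing with $d(2t)\ge d(t)/4$, and let $d(t)\to0$ if $H=\infty$. An algorithm and a problem form an *admissible pair* if the following hold for $t\le H$.

**A1.** $\operatorname{Var}G(x)\le\sigma^2$ for all $x$, and $|g^*|\le1$.

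**A2.** $E(V(t)-g^*)^2\le d(t)^2$.

**A3.** $V(t)+d(t)$ is a supermartingale in its own filtration.

The bounds of 1 only fix the units. Condition A3 allows an expected increase of $d(t)-d(t+1)$ in one step.

For example, let $g$ have a $c_g$-Lipschitz gradient. Let a stochastic approximation algorithm take steps $a_j\le1/c_g$ along gradient estimates with conditional bias at most $b_j$ and variance at most $v_j$. The usual second-order expansion bounds the expected increase in iteration $j$ by $(a_jb_j^2+c_ga_j^2v_j)/2$. For the Kiefer–Wolfowitz algorithm with steps of order $1/j$ and differences of order $j^{-1/4}$, this is $O(j^{-3/2})$. So A3 holds with $d(t)$ a multiple of $t^{-1/2}$, which is also the classical order of the gap for strongly convex $g$. On a finite horizon $d$ need not become small, so algorithms that stall at local optima are allowed.

For quantiles only, admissibility includes one more condition. Define
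$$\omega_t(a):=\min\{F_t(q(t)+a)-p,\;p-F_t(q(t)-a)\}.$$

**A4.** $P(|V(t)-q(t)|\le b)\le K\,(b/a)\,\omega_t(a)$ whenever $0<a\le b$.

This says that the quantile does not lie in a trough of the distribution. It holds with $K=2K_1^2$, where $K_1\ge1$, if $V(t)$ has a density that is at most $K_1/\zeta$ everywhere and at least $1/(K_1\zeta)$ within distance $\zeta$ of $q(t)$. The scale $\zeta$ may vary with $t$ and need not be known. Condition A4 forces $K\ge1/\min\{p,1-p\}$, and point masses satisfy it for every such $K$.

### 2.2. The Cost of a Plot

The error $e(t)$ is $|\hat\mu(t)-\mu(t)|$, $\int|\hat F_t-F_t|\,dr$ or $|\hat q(t)-q(t)|$, according to the measure. An *experiment* is any sequential, possibly randomized, rule that simulates solutions of its choice and then reports estimates.

Given a tolerance $0<\varepsilon\le d(1)$, let $\lambda_t:=d(t)/\varepsilon$, and let $\tau$ be the last $t\le H$ with $\lambda_t\ge1$. Define
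$$\Phi(\varepsilon):=\max_{t\le\tau}\Big\{t\lambda_t^2+\frac{\sigma^2}{\varepsilon^2}N(t,\lambda_t)\Big\},\qquad
N(t,\lambda):=\begin{cases}\min\{t,\lambda\}&\text{mean},\\ \lambda\min\{t,\lambda^2\}&\text{distribution function},\\ \min\{t,\lambda^2\}&\text{quantile}.\end{cases}$$

**THEOREM 2.1.** *Fix a measure, $d$, $H$, $\sigma>0$ and $0<\varepsilon\le d(1)$. For the quantile, also fix $p$ and $K\ge K_0(p)$, where $K_0(p)$ is a sufficiently large constant. The following hold with constants $c,C>0$ that depend at most on $p$ and $K$.*

*(a) One experiment, consisting only of runs and post-replications, uses at most $C\Phi(\varepsilon)\log^C(2+\tau/\varepsilon)$ replications and achieves $E\sup_{t\le H}e(t)^2\le C\varepsilon^2$ for every admissible pair.*

*(b) There are an algorithm and finitely many problems with normal noise, all forming admissible pairs, such that every experiment using at most $c\Phi(\varepsilon)$ replications has $\sup_{t\le H}Ee(t)^2\ge c\varepsilon^2$ on one of them.*

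The first term of $\Phi$ pays for $\lambda_t^2$ runs of length $t$. In the second, $N$ counts the separate features of size $\varepsilon$ that the plot can have at budgets of order $t$. Each feature costs $\sigma^2/\varepsilon^2$ post-replications.

**COROLLARY 2.2.** *Let $H=\infty$, $\sigma=1$ and $d(t)=t^{-\alpha}$ with $0<\alpha\le1$. With $T\ge2$ replications, the smallest achievable worst case of $\sup_t(Ee(t)^2)^{1/2}$ over admissible pairs lies between $cT^{-\gamma}$ and $CT^{-\gamma}\log^CT$. The constants may now depend on $\alpha$, and $\gamma=\gamma(\alpha)$ is as follows.*

| Measure | $\gamma(\alpha)$ | $\alpha=1/2$ | $\alpha=1$ |
|---|---|---|---|
| Mean | $\min\{\alpha,(1+\alpha)/(3+2\alpha)\}$ | $3/8$ | $2/5$ |
| Distribution function | $\min\{\alpha,(1+2\alpha)/(5+4\alpha)\}$ | $2/7$ | $1/3$ |
| Quantile | $\min\{\alpha,(1+2\alpha)/(4+4\alpha)\}$ | $1/3$ | $3/8$ |

When $\gamma=\alpha$, the whole plot costs as much as a single run to accuracy $\varepsilon$, up to logarithmic factors. For faster algorithms the post-replications dominate. At $\alpha=1/2$ the most expensive budgets are of order $\varepsilon^{-2/3}$ for the mean and $\varepsilon^{-1}$ for the other measures. Both come long before the budget $\varepsilon^{-2}$ at which the plot levels off.

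The constants in a convergence theorem are seldom known, and the rates do not require them.

**COROLLARY 2.3.** *Fix $\alpha_0\in(0,1]$ and a measure, with $p$ and $K$ for the quantile. For each $T$ there is an experiment using at most $T$ replications with the following property. Suppose the noise variance is bounded, $g^*$ is finite, and A2 and A3 hold for all $t$ with $d(t)=d_1t^{-\alpha}$, for some $d_1>0$ and $\alpha\in[\alpha_0,1]$. For the quantile, also assume A4. Then $\sup_te(t)\le T^{-\gamma(\alpha)}\log^CT$ with probability tending to 1, where $C$ depends only on $\alpha_0$, $p$ and $K$.*

### 2.3. Reduction to a Window of Budgets

Let $L:=\lceil C_0\log(2+\tau/\varepsilon)\rceil$ for a large constant $C_0$. The notation $\tilde O$ hides powers of $L$. "With high probability" means outside an event of probability at most $e^{-L}$ times a fixed power of $L\tau/\varepsilon$. We use the median device of Nemirovsky and Yudin [1983] in the following form.

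**LEMMA 2.4.** *Suppose an estimator of a number or a function has expected absolute or integrated error at most $e_0$. The pointwise median of an odd number $n\ge32L$ of independent copies has error at most $32e_0$ with probability at least $1-e^{-L}$.*

A pilot experiment, described in the appendix, gives $\hat g\in[g^*-3d(\tau),g^*]$ with high probability. We condition on such a value. Split $[1,\tau]$ into *windows* $[t_0,2t_0)\cap[1,\tau]$, with $t_0$ a power of 2. A window contains $l\le t_0$ budgets. In it, put
$$W(t):=\frac{V(t)+d(t)-\hat g}{5d(t_0)},\qquad \nu:=\frac{\sigma}{d(t_0)},\qquad\eta:=\frac{\varepsilon}{d(t_0)}.$$
Then $W$ is a nonnegative supermartingale with $EW(t)^2\le1$, and a post-replication observes it with noise variance at most $\nu^2$. It suffices to estimate the plot of $W$ to within $O(\eta)$.

In Sections 3–5 and their proofs, $\mu$, $F_t$, $q$ and $\omega_t$ refer to $W$. Every procedure there uses $\tilde O(\eta^{-2})$ runs, shared by all budgets of the window. Its *cost* is its number of post-replications.

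Let $h=2^{-J}$ be the largest power of $1/2$ not exceeding $\eta/L^2$, so that $J+1\le L$. Put $\delta_j:=2^jh$ for $0\le j\le J$. By Lemma 2.4, $O(L(1+\nu^2/\delta_j^2))$ post-replications on one run give a *reading* $R_j(t)$ with
$$|R_j(t)-W(t)|\le\delta_j,\tag{1}$$
except with probability $e^{-L}$.

Imagine all readings generated in advance and paid for when first inspected. In the analysis we replace any reading that violates (1) by $W(t)$, which with high probability changes nothing. The runs with their readings are then i.i.d., and (1) always holds. Rounding sample sizes up to integers adds $\tilde O(l\eta^{-2})$ replications in total. This is no more than the order of the run cost, so we omit it and charge $\tilde O(\nu^2/\delta_j^2)$ per reading.

All three procedures use *bisection*, starting from the whole window. To examine an interval $[s,t]$, estimate the measure at both ends and apply a test. If the test accepts, report the estimate at $s$ for every interior budget. If it rejects and $t-s\ge2$, split at $\lfloor(s+t)/2\rfloor$ and examine both halves.

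Intervals of one generation are *nonoverlapping*, meaning that they share at most endpoints. So if at most $M$ nonoverlapping intervals can be rejected, the number examined is
$$\tilde O(\min\{l,\,1+M\}).\tag{2}$$

## 3. EXPECTATIONS

### 3.1. The Single-Budget Case

Average $\lceil\nu^2\rceil$ post-replications on each of $\lceil\eta^{-2}\rceil$ runs. The result is unbiased with variance at most $2\eta^2$, so Lemma 2.4 gives the following.

**PROPOSITION 3.1.** *At cost $\tilde O(\nu^2\eta^{-2})$, $\mu(t)$ can be estimated to within $O(\eta)$ with high probability.*

### 3.2. The Multiple-Budget Case

**THEOREM 3.2.** *With high probability, bisection estimates $\mu$ to within $O(\eta)$ throughout the window at cost $\tilde O(\nu^2\eta^{-2}\min\{l,\eta^{-1}\})$.*

PROOF SKETCH. Accept when the estimates at the two ends are close. The mean is monotone, and each rejection uses up a decrease of order $\eta$. □

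## 4. DISTRIBUTION FUNCTION

For $s<t$, define the *drop* of a run as $D=D(s,t):=(W(s)-W(t))_+$. It can be observed only because the same run is available at both budgets.

### 4.1. The Single-Budget Case

Let $Y$ be $W(t)$ or $D/2$. Correspondingly, let $Y_j$ be $R_j(t)$ or $(R_j(s)-R_j(t))_+/2$, so that $|Y_j-Y|\le\delta_j$. Write $\mathbb P_n$ for the average over the first $n$ runs. The multilevel estimator of $P(Y\le r)$ is
$$\hat F(r):=\mathbb P_{n_J}\mathbb I(Y_J\le r)+\sum_{j<J}\mathbb P_{n_j}\big[\mathbb I(Y_j\le r)-\mathbb I(Y_{j+1}\le r)\big].\tag{3}$$

**PROPOSITION 4.1.** *At cost $\tilde O(\nu^2\eta^{-3})$, the distribution function of $Y$ can be estimated with integrated error $O(\eta)$, with high probability. In particular, $ED$ can be estimated to within $O(\eta)$ at this cost.*

### 4.2. The Multiple-Budget Case

**LEMMA 4.2.** *For $s\le u\le t$, $\;E[\,|W(u)-W(s)|\mid W(s)]\le2E[D(s,t)\mid W(s)]$.*

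**LEMMA 4.3.** *Over any nonoverlapping intervals, $\sum(ED(s,t))^2\le8$.*

The intuition for Lemma 4.2 is that upward moves of some runs must be balanced by downward moves of others, and downward moves cannot be undone in expectation. An excursion therefore leaves a trace at the end of the interval.

**THEOREM 4.4.** *With high probability, bisection estimates $F_t$ with integrated error $O(\eta)$ throughout the window at cost $\tilde O(\nu^2\eta^{-3}\min\{l,\eta^{-2}\})$.*

PROOF SKETCH. Accept when the estimate of $ED$ is $O(\eta)$. Lemma 4.2 gives the accuracy, and Lemma 4.3 limits the rejections. □

## 5. QUANTILES

The test of Section 4 is too expensive here. It also does not control a quantile, since moving only $O(\eta)$ of the mass can shift one by order $\eta$. We need a test confined to the runs near the quantile.

We first reduce to bounded $W$. Markov's inequality gives $q(t)\le1/(1-p)\le K$ and $P(|W(t)-q(t)|\le K)\ge P(W(t)\le2)\ge1/2$. Hence $\min\{W,2K\}$ is a supermartingale with the same $p$-quantiles that satisfies A4 with constant $2K$. We divide it by $2K$, transform the readings in the same way, and rename the constant $K$. In this section, then, $0\le W\le1$.

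### 5.1. The Single-Budget Case

Fix a budget $s$ and a center $r\in[0,1]$ that is a multiple of $h$. Call a run *$j$-close* if $|R_k(s)-r|\le2\delta_k$ for all $k$ with $j<k\le J$. By (1),
$$|W(s)-r|\le2\delta_j\ \Longrightarrow\ j\text{-close}\ \Longrightarrow\ |W(s)-r|\le6\delta_j.\tag{4}$$

Let $Q:=L^5$ and $n_J:=Q4^J$. For $j=J-1,\dots,0$, let $n_j$ be the largest $n\le n_{j+1}$ such that at most $Q4^j$ of the first $n$ runs are $j$-close. At each level $j=J,\dots,0$, inspect $R_j(s)$ for the $j$-close runs among the first $n_j$. These readings determine which of those runs are $(j-1)$-close, and they cost $\tilde O(\nu^2/h^2)$. The quotas $Q4^j$ adjust the sample sizes to the unknown concentration of $W(s)$ near $r$.

Now form (3) with $Y_j=R_j(s)$ and these $n_j$. The $j$th difference vanishes unless $|W(s)-r|\le2\delta_j$, so only inspected readings are needed. Call $r$ *high* if $\hat F(r)\ge p$ and *low* otherwise, except that 0 is always low and 1 is always high. Binary search finds a low grid point whose successor is high. This low point is $\hat q(s)$.

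**PROPOSITION 5.1.** *Computing $\hat q(s)$ costs $\tilde O(\nu^2\eta^{-2})$. Under A4, with high probability $|\hat q(s)-q(s)|\le3h$ for every $s$ in the window.*

### 5.2. The Multiple-Budget Case

To test $[s,t]$, use the construction above at budget $s$ with $r=\hat q(s)$. For $0\le i\le j\le J$, let $n_{ij}$ be the largest $n\le\min\{n_j,Q4^i/\delta_j\}$ such that at most $Q4^i$ of the first $n$ runs are $j$-close. Define
$$E_{ij}:=\{\text{the run is }j\text{-close and }R_i(s)-R_i(t)>3\delta_i\}.$$
Accept if $|\hat q(s)-\hat q(t)|\le7h$ and every $E_{ij}$ occurs in at most $4L$ of the first $n_{ij}$ runs. Each pair $(i,j)$ needs at most $2Q4^i$ readings of level $i$, so the test costs $\tilde O(\nu^2\eta^{-2})$.

The next lemma limits the rejections. Its first part says that the quantile plot has bounded quadratic variation. Its second part is a local-time bound along the moving quantile.

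**LEMMA 5.2.** *Let $W$ be a $[0,1]$-valued supermartingale satisfying A4. Over any nonoverlapping intervals $[s,t]$, and for every $\delta\in(0,1]$,*
$$\sum(q(t)-q(s))^2\le4K,\qquad\sum E\big[\min\{D,\delta\}^2;\ |W(s)-q(t)|\le16\delta\big]\le C\delta,$$
*where $C$ depends only on $K$.*

**THEOREM 5.3.** *Under A4, with high probability, bisection estimates $q$ to within $O(\eta)$ throughout the window at cost $\tilde O(\nu^2\eta^{-2}\min\{l,\eta^{-2}\})$.*

PROOF SKETCH. Acceptance bounds the expected drop at every distance from the quantile. By Lemma 4.2, too little mass can then cross the quantile at an interior budget to move it far. Each rejection contributes a definite amount to one of the sums in Lemma 5.2. □

## 6. LOWER BOUNDS

### 6.1. Preliminaries

**LEMMA 6.1.** *Let problems be indexed by $\theta\in\{0,1\}^M$, with $G(x)\sim\mathcal N(g_\theta(x),\sigma^2)$. Suppose that flipping $\theta_k$ changes $g_\theta$ by at most $\Delta$, and only on a set $\mathcal X_k$, where these sets are disjoint. After at most $M\sigma^2/\Delta^2$ replications, any guess $\hat\theta$ has $P_\theta(\hat\theta_k\ne\theta_k)\ge1/4$ on average over $\theta$ and $k$.*

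### 6.2. Runs and Post-Replications

Say that $T$ replications are *insufficient* if the conclusion of Theorem 2.1(b) holds for all experiments using at most $T$.

**THEOREM 6.2.** *For each measure and each $t\le\tau$, $\,t\lambda_t^2$ replications are insufficient.*

**THEOREM 6.3.** *For each measure and each $t\le\tau$, $\,c\sigma^2\varepsilon^{-2}N(t,\lambda_t)$ replications are insufficient.*

PROOF SKETCH. A monotone curve has room for $\lambda_t$ steps of size $\varepsilon$, whereas a random walk has room for $\lambda_t^2$. The problem decides whether each step of the walk appears early or late, and either choice leaves a martingale. □

### 6.3. Fixed Allocations

For the rates of Corollary 2.2 with $\alpha<1$, both descent and the adaptive choice of budgets are needed.

**PROPOSITION 6.4.** *For each measure, $\tau\sigma^2/\varepsilon^2$ replications are insufficient in either of the following cases.*

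*(a) The experiment consists of runs and post-replications, and the number of post-replications at each budget is fixed in advance.*

*(b) The experiment is arbitrary, but A3 is dropped from admissibility.*

For $d(t)=t^{-\alpha}$ this limits the exponent to $\alpha/(1+2\alpha)$, which is $1/4$ at $\alpha=1/2$. Case (a) includes the designs of Guo and Henderson. It also includes any adaptive single-budget estimator applied with a preassigned effort at each budget.

## 7. SUMMARY

For algorithms that descend in conditional expectation and obey a bound on their gap, $\Phi$ gives the worst-case cost of the entire performance plot up to logarithmic factors. The quantile result also requires A4. In the power-law case the mean, a quantile and the distribution function can have three different rates, all of them sub-canonical.

The lower bounds concern the class of admissible pairs, and a particular algorithm may be cheaper to evaluate. We have not optimized constants or logarithms. Probabilities at one fixed threshold, common random numbers, and algorithms whose paths cannot be reused are not covered.

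## REFERENCES

BROADIE, M., DU, Y., AND MOALLEMI, C. C. 2011. Efficient risk estimation via nested sequential simulation. *Management Science 57*, 1172–1194.

ECKMAN, D. J., HENDERSON, S. G., AND SHASHAANI, S. 2023. Diagnostic tools for evaluating and comparing simulation-optimization algorithms. *INFORMS Journal on Computing 35*, 350–367.

GILES, M. B. 2008. Multilevel Monte Carlo path simulation. *Operations Research 56*, 607–617.

GILES, M. B. AND HAJI-ALI, A.-L. 2019. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification 7*, 497–525.

GILES, M. B., NAGAPETYAN, T., AND RITTER, K. 2015. Multilevel Monte Carlo approximation of distribution functions and densities. *SIAM/ASA Journal on Uncertainty Quantification 3*, 267–295.

GORDY, M. B. AND JUNEJA, S. 2010. Nested simulation in portfolio risk measurement. *Management Science 56*, 1833–1848.

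GUO, E. A. AND HENDERSON, S. G. n.d. Optimal budget allocation in the evaluation of simulation-optimization algorithms. Manuscript, Cornell University.

KARP, R. M. AND KLEINBERG, R. 2007. Noisy binary search and its applications. In *Proceedings of SODA*, 881–890.

LEE, S.-H. 1998. Monte Carlo computation of conditional expectation quantiles. Ph.D. thesis, Stanford University.

LEPSKI, O. V. 1990. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications 35*, 454–466.

NEMIROVSKY, A. S. AND YUDIN, D. B. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

NGUYEN, S. P. 2026. Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848.

NOVAK, E. 1992. Quadrature formulas for monotone functions. *Proceedings of the American Mathematical Society 115*, 59–68.

ROBBINS, H. AND SIEGMUND, D. 1971. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*. Academic Press, 233–257.

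TSYBAKOV, A. B. 2009. *Introduction to Nonparametric Estimation*. Springer.

WANG, Y., BAHARAV, T. Z., HAN, Y., JIAO, J., AND TSE, D. 2022. Beyond the best: Estimating distribution functionals in infinite-armed bandits. arXiv:2211.01743.

## A. PROOFS

**PROOF OF LEMMA 2.4.** Call a copy good if its error is at most $8e_0$. Each copy is good with probability at least $7/8$. By Hoeffding's inequality, at least $3n/4$ are good except with probability $e^{-n/32}$. At each argument, at least $n/2$ copies err by as much as the median, and at least $n/4$ of these are good. The median's pointwise error is therefore at most $4/n$ times the sum of the good copies' errors. Integrating gives the claim. □

**PROOF OF THEOREM 3.2.** By Proposition 3.1 and a union bound, with high probability all estimates are within some $\eta'$ of order $\eta$. Accept when $\hat\mu(s)-\hat\mu(t)\le3\eta'$. Since $\mu$ is nonincreasing, $\hat\mu(s)$ is then within $4\eta'$ of $\mu(u)$ for all $u\in[s,t]$. Rejection implies $\mu(s)-\mu(t)>\eta'$. Since $0\le\mu\le1$, (2) applies with $M=1/\eta'$. □

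**PROOF OF PROPOSITION 4.1.** We have $Y\ge0$ and $EY^2\le1$. Use (3) on $[0,1/h]$ with $n_j=\delta_j/h^2$, and set $\hat F$ to 0 below this interval and to 1 above it. The truncation contributes at most $\int_{1/h}^\infty r^{-2}dr=h$. On the interval $E\hat F(r)=P(Y_0\le r)$, so the integrated bias is at most $E|Y_0-Y|\le h$.

The $j$th term of the sum has variance at most $P(|Y-r|\le2\delta_j)/n_j$. Since $2\delta_j\le1$, the Cauchy–Schwarz inequality gives
$$\Big(\int_0^\infty P(|Y-r|\le2\delta_j)^{1/2}dr\Big)^2\le\int_0^\infty(1+r)^2P(|Y-r|\le2\delta_j)\,dr\le4\delta_jE(2+Y)^2\le36\delta_j.$$
So the integrated standard deviation of this term is at most $6h$. The leading term of (3) has standard deviation at most $hP(Y>r-1)^{1/2}$, whose integral over $[0,1/h]$ is at most $h(2+\log(1/h))$.

The expected integrated error is thus $O(Lh)=O(\eta)$, and the cost is $\sum_j\tilde O(n_j\nu^2/\delta_j^2)=\tilde O(\nu^2h^{-3})$. Apply Lemma 2.4 to disjoint groups of runs. The last claim follows from $EY=\int_0^\infty P(Y>r)\,dr$. □

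**PROOF OF LEMMA 4.2.** Let $(\mathcal F_u)$ be the filtration. Since $W(u)\ge E[W(t)\mid\mathcal F_u]$, we have $(W(s)-W(u))_+\le E[D\mid\mathcal F_u]$. Since $E[W(u)\mid\mathcal F_s]\le W(s)$, we also have $E[(W(u)-W(s))_+\mid\mathcal F_s]\le E[(W(s)-W(u))_+\mid\mathcal F_s]$. Add the two parts and condition on $W(s)$. □

**PROOF OF LEMMA 4.3.** Let $\varphi(x):=-\log(1+x)$. For $x,y\ge0$,
$$\varphi(y)-\varphi(x)\ge\varphi'(x)(y-x)+\frac{(x-y)_+^2}{2(1+x)^2}.$$
Put $x=W(s)$ and $y=W(t)$. The linear term has nonnegative mean, because $\varphi'\le0$ and $W$ is a supermartingale. By Cauchy–Schwarz and $E(1+W(s))^2\le4$, the last term has mean at least $(ED)^2/8$. Thus $E\varphi(W(\cdot))$ is nondecreasing and gains at least $(ED)^2/8$ on $[s,t]$. Its values lie in $[-1,0]$. □

**PROOF OF THEOREM 4.4.** With high probability, the estimates of Proposition 4.1 for all $F_t$ and all $ED(s,t)$ are within some $\eta'$ of order $\eta$. Accept when the estimate of $ED$ is at most $2\eta'$. Lemma 4.2 then gives $\int|F_u-F_s|\le E|W(u)-W(s)|\le6\eta'$ for $u\in[s,t]$. Rejection implies $ED>\eta'$, so by Lemma 4.3, (2) applies with $M=8/\eta'^2$. □

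**PROOF OF PROPOSITION 5.1.** Let an event determined by one run have probability $\pi$, and let it occur $S_n$ times in the first $n$ runs. By Bernstein's inequality, except with probability $2e^{-L}$,
$$|S_n-n\pi|\le\sqrt{2n\pi L}+L,\quad\text{and hence}\quad S_n\le2n\pi+2L,\quad n\pi\le2S_n+4L.\tag{5}$$
We apply this to $j$-closeness, $\{R_J(s)\le r\}$, $\{R_j(s)\le r<R_{j+1}(s)\}$, $\{R_{j+1}(s)\le r<R_j(s)\}$ and $E_{ij}$. With high probability, (5) holds for all these events, all budgets $s,t$, all grid points $r$ and all $n\le n_J$. We work on this event here and in the proof of Theorem 5.3, so $r$ and the sample sizes may depend on the data.

Fix $s$ and $r$, and abbreviate $q=q(s)$ and $\omega=\omega_s$. Let $\pi_j:=P(j\text{-close})$ and $\kappa_j:=\max_{k\ge j}\pi_k/\delta_k$. Then $\kappa_j$ is nonincreasing in $j$, and $\kappa_J=1$.

Suppose $a\ge\delta_j$ and $|r-q|\le3a$. For $k\ge j$, (4) and A4 give $\pi_k\le K(6\delta_k+3a)\omega(a)/a\le9K\omega(a)\delta_k/\delta_j$. Therefore
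$$\kappa_j\delta_j\le9K\omega(a)\qquad\text{if }a\ge\delta_j\text{ and }|r-q|\le3a.\tag{6}$$

If $n_j<n_J$, then for some $k\ge j$ exactly $Q4^k$ of the first $n_j$ runs are $k$-close. In that case (5) gives $n_j\ge Q4^k/(4\pi_k)$. Since $4^k/\delta_k$ increases with $k$,
$$n_j\ge\frac{Q4^j}{4\kappa_j\delta_j}=\frac{Q\delta_j}{4\kappa_jh^2}.\tag{7}$$
This also holds when $n_j=n_J$.

By (5) and (7), the level-$j$ term of (3) differs from its population value by at most
$$2\big(\sqrt{2\pi_jL/n_j}+L/n_j\big)=O(\kappa_0h/L^2).$$
The population values telescope, and there are at most $L$ levels. For large $C_0$, therefore,
$$|\hat F(r)-P(R_0(s)\le r)|<\kappa_0h/(9K).$$

Suppose $|r-q|\ge2h$, and put $a:=|r-q|-h$. By (6), the last error is less than $\omega(a)$. If $r>q$, then $P(R_0(s)\le r)\ge F_s(q+a)\ge p+\omega(a)$, so $\hat F(r)>p$. If $r<q$, then $P(R_0(s)\le r)\le F_s(q-a)\le p-\omega(a)$, so $\hat F(r)<p$. Every low point is thus below $q+2h$, and every high point is above $q-2h$. This includes the points 0 and 1, and gives $|\hat q(s)-q|\le3h$.

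The search visits at most $J$ centers, each at cost $\tilde O(\nu^2/h^2)$. □

**PROOF OF LEMMA 5.2.** Let $\ell(x):=px_++(1-p)(-x)_+$. For $b\ge0$ let $\ell_b(x):=E\ell(x+bU)$, with $U$ uniform on $[-1,1]$. This function is convex, with right derivative $\ell_b'\le1$. Define
$$\Psi_b(t):=\min_rE\ell_b(W(t)-r)-EW(t)\in[-1,1+b],$$
and let $r_t$ be a minimizer. Put $x:=W(s)-r_t$, $y:=W(t)-r_t$ and $B:=\ell_b(y)-\ell_b(x)-\ell_b'(x)(y-x)$. Then
$$\Psi_b(t)-\Psi_b(s)=\big[E\ell_b(W(s)-r_t)-E\ell_b(W(s)-r_s)\big]+E[(\ell_b'(x)-1)(y-x)]+EB.\tag{8}$$
The three terms are nonnegative, by minimality, the supermartingale property and convexity respectively. Over nonoverlapping intervals each therefore sums to at most $2+b$.

First take $b=0$ and $r_t=q(t)$. Since $0\le W\le1$, A4 gives $\omega_s(a)\ge a/K$ for $a\le1$. The first term of (8) equals $\int_{q(s)}^{q(t)}(F_s(r)-p)\,dr$, which is at least $(q(t)-q(s))^2/(2K)$. This proves the first inequality.

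Next put $w:=17\delta$, $b:=(K+1)w$ and $q:=q(t)$. The derivative of $r\mapsto E\ell_b(W(t)-r)$ is $(2b)^{-1}\int_{r-b}^{r+b}(F_t-p)$. At $r=q+Kw$, the range of integration has three parts.

— On $[q-w,q]$, the integrand is at least $-P(|W(t)-q|\le w)\ge-K\omega_t(w)$.

— On $[q,q+w]$, it is nonnegative.

— On the remaining part, of length $2Kw$, it is at least $\omega_t(w)$.

So the derivative is positive there. The same argument, using $P(W(t)<q)\le p$, shows that it is negative at $q-Kw$. Hence $|r_t-q|\le b-w$.

On the event $|W(s)-q|\le16\delta$ we therefore have $|x|\le b-\delta$. Since $\ell_b''=1/(2b)$ on $(-b,b)$, it follows that $B\ge\min\{D,\delta\}^2/(4b)$ on this event. The second sum is thus at most $4b(2+b)\le C\delta$. □

**PROOF OF THEOREM 5.3.** We use the notation of the proof of Proposition 5.1 with $r=\hat q(s)$, so that $|r-q|\le3h$. Probabilities refer to one fresh run, with $r$ held fixed.

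*Few intervals are rejected.* If $|\hat q(s)-\hat q(t)|>7h$, then $|q(s)-q(t)|>h$. By Lemma 5.2, this happens on at most $4K/h^2$ nonoverlapping intervals.

In any other rejection $|r-q(t)|\le10h$, and some $E_{ij}$ occurs more than $4L$ times. By (5), $P(E_{ij})\ge L/n_{ij}\ge L\delta_j/(Q4^i)$. On $E_{ij}$ we have $D>\delta_i$ and $|W(s)-q(t)|\le16\delta_j$. Hence
$$E\big[\min\{D,\delta_j\}^2;\ |W(s)-q(t)|\le16\delta_j\big]\ge\delta_i^2P(E_{ij})\ge(L/Q)h^2\delta_j.$$
For each $j$, Lemma 5.2 allows at most $CQ/(Lh^2)$ such nonoverlapping intervals. So (2) applies with $M=\tilde O(\eta^{-2})$, which gives the cost.

*Accepted intervals have small drops.* We first claim that $n_{ij}\ge Q4^i/(4\kappa_j\delta_j)$. If $n_{ij}=n_j$, this follows from (7). If $n_{ij}=Q4^i/\delta_j$, it follows from $\kappa_j\ge1$. Otherwise exactly $Q4^i$ of the first $n_{ij}$ runs are $j$-close, and it follows from (5).

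A $j$-close run with $D>5\delta_i$ belongs to $E_{ij}$. On acceptance, (5) therefore gives, for $i\le j$,
$$P(j\text{-close},\,D>5\delta_i)\le12L/n_{ij}\le\kappa_j\delta_j4^{-i}.$$
For $i>j$, a $j$-close run is also $i$-close, so the same probability is at most $\kappa_i\delta_i4^{-i}\le\kappa_j\delta_i4^{-i}$. Since $D\le5h+\sum_{i=0}^J5\delta_i\mathbb I(D>5\delta_i)$,
$$E[D;\,j\text{-close}]\le15\kappa_j\delta_jh+5J\kappa_jh^2\le15L\kappa_j\delta_jh.\tag{9}$$

*The quantile stays in place.* Let $a=\delta_k$ be the smallest level exceeding $540KL^2h$. If there is none, every error is at most $1=O(\eta)$ and we are done. Fix $u\in[s,t]$, and consider the crossing event
$$\mathcal C:=\{W(s)\le q+a,\ W(u)>q+2a\}\cup\{W(s)>q-a,\ W(u)\le q-2a\}.$$
Since $|r-q|\le a$, on $\mathcal C$ we have
$$|W(u)-W(s)|\ge\max\{a,|W(s)-q|\}\ge|W(s)-r|/2.$$
If $j$ is the least index $j\ge k$ with $|W(s)-r|\le2\delta_j$, it follows that $|W(u)-W(s)|\ge\delta_j/2$. Markov's inequality conditional on $W(s)$, Lemma 4.2, (4), (9) and (6) now give
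$$P(\mathcal C)\le\sum_{j\ge k}\frac4{\delta_j}E\big[D;\,|W(s)-r|\le2\delta_j\big]\le60L^2\kappa_kh\le540KL^2\frac ha\,\omega(a)<\omega(a).$$
Consequently $F_u(q+2a)>p>F_u(q-2a)$. Thus $|q(u)-\hat q(s)|\le2a+3h=O(\eta)$. □

**PROOF OF LEMMA 6.1.** Let $T_k$ count the replications in $\mathcal X_k$. By the chain rule, the relative entropy between the laws of the experiment under $\theta$ and under $\theta$ with bit $k$ flipped is at most $\Delta^2E_\theta T_k/(2\sigma^2)$. By Pinsker's inequality, their total variation distance is at most $(\Delta/2\sigma)\sqrt{E_\theta T_k}$. Since $\sum_kT_k\le M\sigma^2/\Delta^2$, this averages to at most $1/2$ over $k$. The two error probabilities for a bit sum to at least one minus the distance. □

In the next two proofs, $\lambda:=\lambda_t$. Each solution carries its budget as a label, all objective values are nonnegative, and a dummy solution has value $g^*=0$. The algorithm spends any replications it does not need at the dummy. We arrange that $V(u)=d(u)W(u)$ for a $[0,1]$-valued supermartingale $W$, so A1–A3 hold. For $t/2<u\le t$ we have $d(t)\le d(u)\le4d(t)$.

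**PROOF OF THEOREM 6.2.** The algorithm spends its first $t$ replications at a solution $z$ with $g(z)=1+\theta\sigma/(\lambda\sqrt t)$, where $\theta\in\{0,1\}$. Let $I$ indicate that their average exceeds 1. Then $P_0(I=1)=1/2$ and $1/2+1/(3\lambda)\le P_1(I=1)\le0.85$.

The algorithm draws $U$ uniformly from $[1/2,1]$. It recommends solutions with $W(u)=U$ for $u<t$ and $W(u)=U-I/2$ for $u\ge t$. Every $W(u)$ has a density between $0.3$ and $2$ on an interval, so A4 holds for $K\ge K_0(p)$.

The two means of $W(t)$ differ by at least $1/(6\lambda)$, and hence so do the distribution functions in integrated distance. The two quantiles differ by at least $\min\{p,1-p\}/(3\lambda)$. For $V(t)$, all three differences are at least a constant times $\varepsilon$. Guess $\theta$ by the value nearer to the estimate, and apply Lemma 6.1 with $M=1$. □

**PROOF OF THEOREM 6.3.** *Mean.* Let $M:=\min\{\lceil t/2\rceil,\lfloor\lambda\rfloor\}$ and $u_k:=t-M+k$ for $1\le k\le M$. The algorithm recommends $X(u)=u$. Set $W(u_k):=1-(k-\theta_k)/\lambda$, with $W=1$ earlier and $W=0$ later. This sequence is nonincreasing. Flipping $\theta_k$ changes only $g(u_k)$, by an amount between $\varepsilon$ and $4\varepsilon$. Guess each bit by the nearer value and apply Lemma 6.1.

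*Quantile and distribution function.* For the distribution function take $p=1/2$. Put $\beta:=\min\{p,1-p\}/16$, $\xi:=\beta/\lambda$ and $M_0:=\min\{\lceil t/2\rceil,\lfloor\lambda^2\rfloor\}$.

Let $S$ start at 0 and step by $\xi$, $-\xi$ or 0 with probabilities $1/4$, $1/4$ and $1/2$. Freeze it once $|S|\ge\beta$, so that $|S|\le2\beta$. By Chebyshev's inequality, it is frozen at step $k\le M_0$ with probability at most $k\xi^2/(2\beta^2)\le1/2$.

Let $Y_k:=Y_0+S_k$, with $Y_0$ independent of $S$ and uniform on $[1/4,3/4]$. The density of $Y_k$ is at most 2. It equals 2 within $6\beta$ of $r_1:=1/4+p/2$, which is the $p$-quantile of $Y_k$.

Let $M_1:=1$ for the quantile and $M_1:=\lfloor\lambda\rfloor$ for the distribution function. For $1\le m\le M_1$, put $r_m:=r_1+3\xi(m-1)$ and define the cell $C_m:=(r_m-\xi,r_m]$. The enlarged cells $(r_m-2\xi,r_m+\xi]$ are disjoint and lie within $3\beta$ of $r_1$.

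At budget $u_k:=t-M_0+k$, for $1\le k\le M_0$, the algorithm recommends $(u_k,Y_{k-1},Y_k)$. On solutions $(u_k,y,y')$ with $y,y'\in[0,1]$ and $|y-y'|\le\xi$, define
$$g_\theta(u_k,y,y'):=\begin{cases}d(u_k)\,y'&\text{if }y\in C_m\text{ for some }m\text{ with }\theta_{km}=1,\\ d(u_k)\,y&\text{otherwise.}\end{cases}$$
Set $W=Y_0$ before $u_1$ and $W=Y_{M_0}$ after $t$. Then $W(u_k)$ is $Y$ evaluated at a stopping time with values in $\{k-1,k\}$. These times are nondecreasing in $k$, so $W$ is a martingale by optional sampling.

The $M_0M_1$ bits act on disjoint sets of solutions, and each changes $g$ by at most $4d(t)\xi\le\varepsilon$. So Lemma 6.1 applies up to $M_0M_1\sigma^2/\varepsilon^2$ replications, and $M_0M_1\ge N(t,\lambda)/4$.

Let $\rho\ge1/2$ be the probability that $S_{k-1}$ is not frozen. Switching on $\theta_{km}$ lowers the density of $W(u_k)$ by $\rho$ on $C_m$. It raises the density by $\rho/2$ on each adjacent interval of length $\xi$. The density stays at most 3 everywhere and at least 1 within $6\beta$ of $r_1$.

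For the quantile, switching on $\theta_{k1}$ lowers the distribution function at $r_1$ by $\rho\xi/2\ge\xi/4$. It therefore moves the quantile from $r_1$ into $[r_1+\xi/12,r_1+\xi]$. The density bounds give A4 for $K\ge K_0(p)$. Guess the bit by the nearer quantile. A wrong guess implies $e(u_k)\ge d(t)\xi/24=\beta\varepsilon/24$, and Lemma 6.1 gives the claim.

For the distribution function, bit $(k,m)$ changes that of $W(u_k)$ only on the $m$th enlarged cell, by at least $\xi^2/8$ in integrated distance. Guess each bit by the nearer function on its enlarged cell, scaled by $d(u_k)$. Each wrong guess adds at least $d(t)\xi^2/16$ to $e(u_k)$. By Lemma 6.1, the average of $E_\theta e(u_k)$ over $\theta$ and $k$ is at least $M_1d(t)\xi^2/64\ge\beta^2\varepsilon/128$. □

**PROOF OF PROPOSITION 6.4.** Let the algorithm simulate only the dummy and recommend $X(u)=u$.

(a) Some budget $v\le\tau$ receives at most $\sigma^2/\varepsilon^2$ post-replications. The problems $g(u)=\varepsilon\mathbb I(u<v)$ and $g(u)=\varepsilon\mathbb I(u\le v)$ are admissible and differ only at $v$. As in the proof of Lemma 6.1, the two laws of the experiment are within $1/2$ in total variation. So on one of the problems, $e(v)\ge\varepsilon/2$ with probability at least $1/4$.

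(b) Take $g(u)=\varepsilon\theta_u$ for $u\le\tau$ and $g(u)=0$ afterwards, and apply Lemma 6.1. □

**PROOF OF THEOREM 2.1.** For (b), take the $t$ that attains $\Phi(\varepsilon)$. Use Theorem 6.2 or Theorem 6.3, according to which term is larger.

For (a), begin with the pilot. Make $O(L)$ runs to budget $\tau$, with $\lceil\sigma^2/d(\tau)^2\rceil$ post-replications on each. By A2 and Lemma 2.4, with high probability these estimate $EV(\tau)$ to within $d(\tau)$. Subtracting $2d(\tau)$ gives $\hat g\in[g^*-3d(\tau),g^*]$. The pilot uses $\tilde O(\tau+\sigma^2/\varepsilon^2)=\tilde O(\Phi(\varepsilon))$ replications.

If $\tau<H$, then $d(\tau)\le4d(\tau+1)<4\varepsilon$. For $t>\tau$, report $\hat g$ or the point mass at $\hat g$. The error is $O(\varepsilon)$ by A2 and, for the quantile, Markov's inequality.

In each window, apply Theorem 3.2, 4.4 or 5.3 with fresh runs, and transform the estimates back to $V$. Since $\eta^{-1}=\lambda_{t_0}$ and $\nu/\eta=\sigma/\varepsilon$, a window uses
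$$\tilde O\big(t_0\lambda_{t_0}^2+\sigma^2\varepsilon^{-2}N(t_0,\lambda_{t_0})\big)=\tilde O(\Phi(\varepsilon))$$
replications. There are $O(L)$ windows. For large $C_0$, this bound and $\sup_te(t)=O(\varepsilon)$ both hold except with probability $\varepsilon^2$.

It remains to control the exceptional event. If the bound on replications is about to be exceeded, stop and report zero, or the point mass at zero. By A1 and A2, every target lies within a known constant $b$ of this default. Replace any estimate farther than $2b$ from the default by the default. This increases no error and caps every error at $3b$. Hence $E\sup_te(t)^2=O(\varepsilon^2)$. □

**PROOF OF COROLLARY 2.2.** Here $\lambda_t=t^{-\alpha}/\varepsilon$ and $\tau=\lfloor\varepsilon^{-1/\alpha}\rfloor$. The maximum of $t\lambda_t^2$ has order $\max\{\varepsilon^{-2},\varepsilon^{-1/\alpha}\}$.

In each case, $N(t,\lambda_t)$ is the minimum of a nondecreasing and a decreasing function of $t$. These cross at $t=\varepsilon^{-1/(1+\alpha)}$ for the mean and at $t=\varepsilon^{-2/(1+2\alpha)}$ otherwise. The maxima for the mean, distribution function and quantile have orders $\varepsilon^{-1/(1+\alpha)}$, $\varepsilon^{-3/(1+2\alpha)}$ and $\varepsilon^{-2/(1+2\alpha)}$. So $\Phi(\varepsilon)$ has order $\varepsilon^{-1/\gamma}$. Solve for $\varepsilon$ in Theorem 2.1. □

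**PROOF OF COROLLARY 2.3.** We use the selection rule of Lepski [1990]. Divide all post-replications by $\log T$. For large $T$, the rescaled pair is admissible with $\sigma=1$ and $d(t)=t^{-a}$, for every $a\in[\alpha_0,\alpha]$. For A3, this follows by integrating $(d_1/\log T)\alpha s^{-1-\alpha}\le as^{-1-a}$ over $s\in[t,t+1]$.

Divide $T$ equally among the values of $a$ in a grid on $[\alpha_0,1]$ that starts at $\alpha_0$ and has spacing $1/\log T$. Run the experiment of Theorem 2.1(a) for each. Put $\rho(a):=T^{-\gamma(a)}\log^{C'}T$ with $C'$ large. By Markov's inequality and a union bound, with probability tending to 1, every estimate with $a\le\alpha$ has uniform error at most $\rho(a)$.

Select the largest $a$ whose estimate is within $2\rho(a')$, uniformly in $t$, of the estimate for every grid point $a'<a$. Since $\gamma$ is nondecreasing, the largest grid point $a^*\le\alpha$ qualifies. The selected estimate therefore has error at most $3\rho(a^*)$. Since $\gamma$ is 1-Lipschitz, $\rho(a^*)\le3\rho(\alpha)$. Undoing the scaling costs one more factor of $\log T$. □
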